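\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}
\title{The Minimax Rate of Robust Cost-Sensitive Learning\\ with Implicit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recommenders trained on clicks or purchases usually weight the ones of a binary user-item matrix by a factor $\alpha\ge1$. For an $n\times m$ matrix with $n\ge m$ and a nuclear-norm ball of radius $\epsilon$, Yang, Zhao, Gao and Liu bounded the gap between the expected loss of the learned matrix and the best empirical loss by $O(\alpha\epsilon\sqrt n/(mn)+\alpha/\sqrt{mn})$. We determine the minimax expected value of this gap, up to universal constants, for all dimensions and all $\alpha,\epsilon\ge1$. The result also covers a sparse component of any $\ell_1$ norm. In the main regime the rate is $\epsilon\sqrt{\alpha n}/(mn)$. Empirical risk minimization misses it by a factor $\sqrt\alpha$, so uniform convergence over the ball cannot yield it. For small radii the rate is $(\alpha^2\epsilon^4n)^{1/3}/(mn)$, and near $\alpha=n$ a factor of order up to $\sqrt{\log\log m}$ is necessary and sufficient. The rate is attained by a polynomial-time estimator whose output may leave the ball. For the weighted squared loss we also prove high-probability bounds in which the confidence term is improved.
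\end{abstract}

\section{Introduction}

Implicit feedback records which items a user has clicked, viewed or bought. The resulting user-item (U-I) matrix has few ones, and its zeros mix dislike with lack of exposure. A standard remedy is to make an error on a one cost $\alpha$ times more than an error on a zero. Balancing the two classes requires $\alpha$ to be about the ratio of zeros to ones, which can be comparable to the number of items. The dependence on $\alpha$ therefore decides whether an error bound is informative.

Yang et al.~\cite{yang} combined such a loss with a low-rank plus sparse decomposition. Their main theorem, which builds on Hsieh et al.~\cite{hsieh}, has two limitations. First, it is linear in $\alpha$ and comes with no lower bound. For $n\times n$ matrices of rank $r$ and balancing weights, it tends to zero only if users have many more than $\sqrt{rn}$ ones on average. Second, it covers the low-rank component but not the sparse one.

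In this work we find the optimal bound. The first limitation is a property of empirical risk minimization (ERM) itself, so we change the estimator. Our starting point is that the negative derivative of the loss lies in the asymmetric interval $[-1,\alpha]$. A centered variable in this interval has variance at most $\alpha$, whereas a Lipschitz argument pays for variance $\alpha^2$. We predict the entries one at a time and simulate the unseen ones by variables of this kind. We also give each row and column a budget, which raises its predictions after missed ones. In the example above, the error then tends to zero once users have many more than $r$ ones. Matching lower bounds hold for every estimator.

\section{Related Work}

Our results draw on statistical bounds for binary matrices and on sequential prediction.

\subsection{Matrix Completion and Cost-Sensitive Learning}

The closest results are those of \cite{hsieh,yang}. They use uniform convergence and scale with the Lipschitz constant of the loss, as do the distribution-free trace-norm bounds of Shamir and Shalev-Shwartz~\cite{shamir}. Minimax rates are known for one-bit observations~\cite{davenport} and Poisson observations~\cite{mcrae}, and Liu and Weng~\cite{liu} removed logarithmic factors in several completion models. These rates concern the recovery of a structured true matrix. We assume no structure on the distribution and measure the weighted loss. For classification from i.i.d.\ samples, the effect of class weights is studied in \cite{kamalaruban,aghbalou}.

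\subsection{Sequential Prediction}

Cesa-Bianchi and Shamir~\cite{cbs} applied random playout to trace-norm classes, and Rakhlin et al.~\cite{rss} developed it into a general method. The bound in \cite{cbs} is again linear in the Lipschitz constant. Biased coins appear in the analysis of the logarithmic loss in \cite{rs}. Our budgets follow the betting ideas of \cite{vovk,orabona}, and our potential is modeled on the Bethe Hessian~\cite{saade}. The use of a negative quadratic term to obtain high-probability bounds follows \cite{hoeven}. The only substantial external result in our proofs is a graph decomposition of Le, Levina and Vershynin~\cite{llv}. To our knowledge, the budget rule, the resulting rate and its lower bound are new.

\section{Problem Setting}

Let $n\ge m$, transposing if necessary, and put $N=mn$. We observe $A\in\{0,1\}^{n\times m}$ with independent entries and an arbitrary unknown mean $P$. The positive-unlabeled model of \cite{hsieh,yang}, in the independent form used in their proofs, is the case $P=\rho Y$. There $Y$ is a binary matrix with $S$ ones and $\rho$ is the sampling rate.

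Fix $\alpha\ge1$. The two losses of \cite{yang} are given by $\ell(x,0)=x^2/2$ and
\[
\ell^{I}(x,1)=\tfrac\alpha2(1-x)^2,\qquad \ell^{II}(x,1)=\tfrac12(\alpha-x)^2 .
\]
Unless specified, $\ell$ is either one. Both are $\alpha$-Lipschitz on $[0,1]$. The empirical and expected errors are
\[
\hat R(X)=\frac1N\sum_{i,j}\ell(X_{ij},A_{ij}),\qquad
R(X)=\frac1N\sum_{i,j}\big[P_{ij}\ell(X_{ij},1)+(1-P_{ij})\ell(X_{ij},0)\big].
\]
For $\epsilon\ge1$ and $s\ge0$, we compare with the class
\[
\X=\{U+V\in[0,1]^{n\times m}:\ \|U\|_*\le\epsilon,\ \|V\|_1\le s\},
\]
where $\|\cdot\|_1$ is the entrywise norm. An estimator is any map, possibly randomized, from $A$ to a matrix $\hat X\in[0,1]^{n\times m}$. Its \emph{gap} is
\[
\Delta(\hat X)=R(\hat X)-\min_{X\in\X}\hat R(X).
\]
Let $\tilde X$ minimize $\hat R$ over $\X$. For $s=0$, Theorem 3 of \cite{yang}, applied to $\tilde X$, states that with probability at least $1-\delta$,
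\begin{equation}\label{old}
\Delta(\tilde X)\le C\frac{\alpha\epsilon(\sqrt n+\sqrt m+\sqrt[4]S)}{N}+\alpha\sqrt{\frac{\log(2/\delta)}{N}}.
\end{equation}

Throughout, $c,C>0$ denote universal constants, $\|\cdot\|$ is the spectral norm, $J$ is the all-ones matrix and $z_\pm=\max(\pm z,0)$. Our rate is expressed through
\[
d=\frac n\alpha,\qquad \kappa=\min\{d,(\epsilon d)^{2/3}\},\qquad
\Lambda=\frac{(\log(m/\epsilon))_+}{\log(e+1/d)},\qquad L=\log(e+\Lambda),
\]
\[
\sigma=\sqrt{\kappa+L}\ge1,\qquad \Psi=\alpha(s+\epsilon\sigma).
\]
We also use the cap $h=\kappa/d=\min\{1,(\epsilon^2/d)^{1/3}\}$. It satisfies
\begin{equation}\label{cap}
h\sqrt\kappa\le\epsilon,\quad\text{with equality if }h<1 .
\end{equation}

\section{Algorithm}

Number the entries $t=1,\dots,N$ in any fixed order. We choose $x_t\in[0,h]$ using only $A_1,\dots,A_{t-1}$, and then record a residual $r_t\in[-h,\alpha]$. The prediction has two parts: 1) a playout term, which competes with the low-rank component, and 2) row and column bonuses, which keep the residuals from accumulating in one place.

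\subsection{Cost-Sensitive Playout}

For $G\in\mathbb R^{n\times m}$ define
\begin{equation}\label{Phi}
\Phi(G)=\max_{\|u\|^2+\|v\|^2=1}\ \sum_{i,j}G_{ij}\Big(2u_iv_j-\frac{u_i^2+v_j^2}{\sigma}\Big).
\end{equation}
This is the largest eigenvalue of a symmetric matrix that is linear in $G$, so $\Phi$ is convex and positively homogeneous. Let $\xi_1,\dots,\xi_N$ be independent, each equal to $\alpha$ with probability $\pi=h/(\alpha+h)$ and to $-h$ otherwise. These variables are centered. With expectations taken over $\xi$ only, set
\begin{equation}\label{playout}
\phi_t(z)=\epsilon\,\E\,\Phi(r_1,\dots,r_{t-1},z,\xi_{t+1},\dots,\xi_N),\qquad
y_t=\frac{\phi_t(\alpha)-\phi_t(-h)}{\alpha+h}.
\end{equation}

\begin{lemma}\label{lem:playout}
For every matrix $G$ with entries $r_1,\dots,r_N\in[-h,\alpha]$,
\[
\epsilon\,\Phi(G)\le\sum_t r_ty_t+C\alpha\epsilon\sigma .
\]
\end{lemma}
The proof is in the Appendix.

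\subsection{Row and Column Budgets}

A \emph{line} $\nu$ is a row or a column, and $|\nu|\le n$ is its length. Each line holds a budget $\omega_\nu$. An entry is \emph{open} if, when it is reached, both of its lines satisfy $\omega_\nu<|\nu|$. Otherwise it is \emph{closed}. Alg.~\ref{alg} gives the full method, which we call Cost-Sensitive Playout (CSP). It does not need to know $s$. We write $\mathcal P_{[0,h]}$ for projection onto $[0,h]$ and $\ell'$ for the derivative in the first argument.

\begin{algorithm}[ht]
\caption{CSP}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input}: the U-I matrix $A$, $\alpha$ and $\epsilon$.
\STATE {\bf Initialize}: $\gamma=\frac1{16(1+d)}$, and $\omega_\nu=|\nu|\alpha\epsilon/N$ for every line $\nu$;
\FOR{$t=1,\dots,N$}
\IF{$t$ is closed}
\STATE $x_t=h$ and $r_t=0$;
\ELSE
\STATE $b_{\nu,t}=\omega_\nu/(2\alpha)+\sqrt{\gamma\omega_\nu/|\nu|}$ for both lines $\nu\ni t$, and $b_t=\sum_{\nu\ni t}b_{\nu,t}$;
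\STATE {\bf Predict}: $x_t=\mathcal P_{[0,h]}(y_t+b_t)$, with $y_t$ from (\ref{playout});
\STATE $r_t=0$ if $A_t=1$ and $x_t=h$, and $r_t=-\ell'(x_t,A_t)$ otherwise;
\STATE {\bf Update}: $\omega_\nu\leftarrow\omega_\nu+b_{\nu,t}r_t+\gamma x_t^2$ for both lines $\nu\ni t$;
\ENDIF
\ENDFOR
\STATE {\bf Output}: the matrix $\hat X$ with entries $x_1,\dots,x_N$.
\end{algorithmic}
\end{algorithm}

At an open entry, $r_t=-x_t\in[-h,0]$ if $A_t=0$, and $r_t\in[0,\alpha]$ if $A_t=1$.

\begin{lemma}\label{lem:load}
For every $A$, all budgets stay positive, and every line satisfies $\sum_{t\in\nu}(r_t)_+\le C\alpha\sigma^2$.
\end{lemma}
The proof is in the Appendix. After rescaling, a missed one replaces a small budget by roughly its square root. This is the origin of the iterated logarithm in $L$.

\subsection{Competing with Low-Rank plus Sparse Matrices}

The two lemmas give a guarantee for each individual U-I matrix. Let $w_t\in\{1,\alpha\}$ be the second derivative of $\ell(\cdot,A_t)$.

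\begin{lemma}\label{lem:regret}
Let $X\in\X$, and let $\bar X=\min(X,h)$ entrywise. Then $\alpha\|X-\bar X\|_1\le\Psi$, and for every $A$,
\begin{equation}\label{offset}
\sum_t\Big[\ell(x_t,A_t)-\ell(\bar X_t,A_t)+\frac{w_t}4(x_t-\bar X_t)^2\Big]\le C\Psi .
\end{equation}
In particular, $\hat R(\hat X)\le\min_{\X}\hat R+C\Psi/N$.
\end{lemma}

\begin{proof}
Write $X=U+V$ as in the definition of $\X$. If $h=1$, then $\bar X=X$. Otherwise $(X_t-h)_+\le|V_t|+U_t^2/(4h)$, and (\ref{cap}) gives $\|X-\bar X\|_1\le s+\epsilon\sqrt\kappa/4$. This proves the first claim.

Since the loss is quadratic,
\[
Q_t:=\ell(x_t,A_t)-\ell(\bar X_t,A_t)+\frac{w_t}2(x_t-\bar X_t)^2=-\ell'(x_t,A_t)(\bar X_t-x_t).
\]
When $x_t=h$, this is at most $0$ if $A_t=1$ and at most $1$ if $A_t=0$. Hence $Q_t\le1$ at closed entries, and $Q_t\le r_t(\bar X_t-x_t)$ at open entries. At an open entry, $y_t+b_t>h$ implies $r_t\le0$, while $y_t+b_t<0$ implies $r_t\ge0$. Thus $r_tx_t\ge r_t(y_t+b_t)$, and so $Q_t\le r_t(\bar X_t-y_t-b_t)$.

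Every closed entry lies in a line with $\omega_\nu\ge|\nu|$, and that budget never changes again. As all budgets are positive, the number of closed entries is at most the sum of the final budgets, which is
\[
2\alpha\epsilon+\sum_{t\text{ open}}(b_tr_t+2\gamma x_t^2).
\]
Let $G$ be the matrix of residuals. When we add the bounds for open and closed entries, the terms $b_tr_t$ cancel:
\begin{equation}\label{sumQ}
\sum_tQ_t\le\langle G,\bar X\rangle-\sum_tr_ty_t+2\alpha\epsilon+2\gamma\sum_tx_t^2 .
\end{equation}

Insert the top singular vectors of $G$, divided by $\sqrt2$, in (\ref{Phi}). Lemma~\ref{lem:load} bounds every line sum of $G$ from above, so $\|G\|\le\Phi(G)+C\alpha\sigma$. By Lemma~\ref{lem:playout} and the first claim,
\[
\langle G,\bar X\rangle\le\epsilon\|G\|+\alpha\|\bar X-U\|_1\le\sum_tr_ty_t+C\Psi .
\]
Next, $\|\bar X\|_F^2\le\|X\|_1\le n\epsilon+s$. Since $\gamma\le1/16$ and $\gamma n\le\alpha/16$,
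\[
2\gamma\sum_tx_t^2\le4\gamma\sum_t(x_t-\bar X_t)^2+4\gamma\|\bar X\|_F^2\le\sum_t\frac{w_t}4(x_t-\bar X_t)^2+\Psi .
\]
Substituting both estimates in (\ref{sumQ}) proves (\ref{offset}). The last claim follows from the first two and the Lipschitz property.
\end{proof}

\subsection{A Polynomial-Time Implementation}

The coefficient of each $G_{ij}$ in (\ref{Phi}) lies in $[-2,2]$. Hence $y_t$ is the mean of a variable in $[-2\epsilon,2\epsilon]$, and one sample of it costs two eigenvalue computations. We may predict with an average $\hat y_t$ of $\lceil8N^2\log(2N/\delta)\rceil$ fresh samples in place of $y_t$. Lemmas~\ref{lem:playout} and~\ref{lem:load} are unaffected, because their proofs do not use how $x_t\in[0,h]$ is chosen. The right side of (\ref{sumQ}) increases by at most $\alpha\sum_t|\hat y_t-y_t|$. This is at most $\alpha\epsilon$ in expectation and, by Hoeffding's inequality, with probability at least $1-\delta$. All upper bounds below therefore hold for a polynomial-time estimator, with an extra failure probability $\delta$ in Theorem~\ref{thm:hp}.

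\subsection{Theoretical Analysis}

We can now state the main result. The theorems of this subsection are proved in the Appendix.

\begin{thm}\label{thm:main}
For both losses, all $n\ge m\ge1$, all $\alpha,\epsilon\ge1$ and all $s\ge0$,
\[
c\min\Big\{1,\frac{\alpha(s+\epsilon\sqrt{\kappa+L})}{mn}\Big\}
\le\inf_{\hat X}\sup_P\E\,\Delta(\hat X)\le
C\min\Big\{1,\frac{\alpha(s+\epsilon\sqrt{\kappa+L})}{mn}\Big\}.
\]
The upper bound is attained by CSP if $\Psi\le N$, and by $J$ otherwise.
\end{thm}

\textbf{Remark:} Let $s=0$ and $\Psi\le N$. If $\kappa\ge L$, the rate is $\epsilon\sqrt{\alpha n}/N$ for $\epsilon\ge\sqrt{n/\alpha}$, and $(\alpha^2\epsilon^4n)^{1/3}/N$ for smaller $\epsilon$. If $\kappa<L$, it is $\alpha\epsilon\sqrt L/N$. Table~\ref{tab} gives an example of each regime. In its first row, $\X$ contains every matrix of rank $r$ with entries in $[0,1]$. Its second row has the constant radius assumed in \cite{yang}.

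\begin{table}[ht]
\centering
\caption{Orders of magnitude for $m=n$, $s=0$ and fixed $\delta$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Parameters & Bound (\ref{old}) & Minimax rate\\ \hline\hline
$\epsilon=n\sqrt r$, $\alpha r\le n$ & $\alpha\sqrt{r/n}$ & $\sqrt{\alpha r/n}$\\ \hline
$\epsilon$ and $\alpha$ constant & $n^{-1}$ & $n^{-5/3}$\\ \hline
$\epsilon\le\sqrt n$, $\alpha=n$ & $1$ & $\epsilon\sqrt{\log\log n}\,/\,n$\\ \hline
\end{tabular}
\end{table}

For the weighted loss, the confidence term of (\ref{old}) improves as well.

\begin{thm}\label{thm:hp}
Let $\ell=\ell^I$, $\delta\in(0,1)$, and let $\hat X$ be the output of CSP. Put $\hat X^\circ=\hat X$ if $\hat R(\hat X)\le1/2$ and $\alpha\log(1/\delta)\le N$, and $\hat X^\circ=J$ otherwise. For every $P$, each of the following holds with probability at least $1-\delta$:
\begin{align}
\Delta(\hat X^\circ)&\le\frac{C\Psi}N+2\sqrt{\frac{\alpha\log(1/\delta)}N},\label{hp1}\\
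R(\hat X)-\min_{\X}R&\le\frac{C\Psi+7\alpha\log(1/\delta)}N.\label{hp2}
\end{align}
\end{thm}

\textbf{Remark:} For $s=0$ we have $\Psi\le\epsilon\sqrt{\alpha n}+\alpha\epsilon\sqrt L\le C\alpha\epsilon\sqrt n$. So (\ref{hp1}) is never worse than (\ref{old}), up to constants. For $\alpha\le n/L$, it replaces $\alpha$ by $\sqrt\alpha$ in both terms.

The next theorem shows that a sharper analysis of ERM could not give this improvement.

\begin{thm}\label{thm:erm}
Let $s=0$. For both losses there is a $P$ such that
\[
\E\,\Delta(\tilde X)\ge\frac\alpha{16}\min\Big\{1,\frac{\epsilon\sqrt n}N\Big\}.
\]
If $\ell=\ell^I$ and $\epsilon\ge\sqrt n$, the same bound with $\alpha-1$ in place of $\alpha$ holds for $\E R(\tilde X)-\min_\X R$.
\end{thm}

\textbf{Remark:} Since $\Delta(\tilde X)\le\sup_\X(R-\hat R)$, even the exact uniform deviation over $\X$ is at least linear in $\alpha$ in the worst case.

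Finally, the factor $\sqrt\alpha$ is also necessary for the excess risk, even in a well-specified positive-unlabeled model.

\begin{thm}\label{thm:excess}
Let $\ell=\ell^I$, $N\ge2$ and $\epsilon\ge\max\{1,\sqrt{n/\alpha}\}$. For every estimator there is a binary $Y\in\X$ such that, under $P=Y/2$,
\[
\E R(\hat X)-\min_\X R\ge c\min\Big\{1,\frac{\epsilon\sqrt{\alpha n}+\alpha(\epsilon+s)}N\Big\}.
\]
\end{thm}

\textbf{Remark:} This lower bound has order $\min\{1,\Psi/N\}$ when $L=O(1+n/\alpha)$. Otherwise it is within a factor $O(\sqrt L)$ of that order.

\section{Conclusion}

We determined the minimax order of the gap bounded in \cite{yang}, for both cost-sensitive losses and for the low-rank plus sparse class. In the main regime the cost of class imbalance is $\sqrt\alpha$, while ERM pays $\alpha$. The contribution is theoretical: CSP runs in polynomial time, but it is not designed for large data sets, and its output need not lie in $\X$. We have not determined the minimax excess risk, as opposed to the gap, outside the range where Theorem~\ref{thm:excess} is tight.

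\section{Appendix}

\textbf{Proof of Lemma~\ref{lem:playout}}

We use the following result \cite[Theorem 2.6 with $r=1$]{llv}. Let $B'$ be the adjacency matrix of a directed graph on $k$ vertices whose edges are independent with probabilities $p_{ij}$, and let $D=k\max p_{ij}$. With probability at least $1-3/k$, the index pairs can be partitioned into sets $\mathcal N,\mathcal R,\mathcal C$ such that:
\begin{itemize}
\item $\|(B'-\E B')_{\mathcal N}\|\le C\sqrt D$;
\item each row of $B'_{\mathcal R}$ and each column of $B'_{\mathcal C}$ has at most $32$ ones;
\item $\mathcal R$ meets at most $k/D$ columns, and $\mathcal C$ meets at most $k/D$ rows.
\end{itemize}
A subscript means that the entries outside the set are replaced by zero.

\begin{proof}
On $[-h,\alpha]$, the convex function $\phi_t$ lies below its chord. The chord has slope $y_t$ and takes the value $\E\phi_t(\xi_t)$ at $0$. Thus $\phi_t(r_t)\le\E\phi_t(\xi_t)+r_ty_t$. For $t\ge2$ we have $\E\phi_t(\xi_t)=\phi_{t-1}(r_{t-1})$, so summation gives
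\[
\epsilon\Phi(G)\le\epsilon\,\E\Phi(\xi)+\sum_tr_ty_t .
\]
Now $\xi=(\alpha+h)(B-\pi J)$, where $B$ has independent Bernoulli$(\pi)$ entries and $n\pi\le\kappa\le\sigma^2$. It suffices to show that $\E\Phi(B-\pi J)\le C\sigma$.

Embed $B$ as an off-diagonal block of a $2n\times2n$ matrix $B'$. Let one other off-diagonal entry be an independent Bernoulli$(1/n)$ variable, and let the rest be zero. Then $D=2\max(n\pi,1)\le2\sigma^2$. Suppose that the partition exists, and restrict it to the block. The set $\mathcal R\cup\mathcal C$ has at most $4n^2/D$ elements there, so $\|(\pi J)_{\mathcal R\cup\mathcal C}\|_F\le\sqrt D$.

Let $\|u\|^2+\|v\|^2=1$. Use $2u_iv_j\le\sigma u_i^2+v_j^2/\sigma$ on $\mathcal R$, and $2u_iv_j\le u_i^2/\sigma+\sigma v_j^2$ on $\mathcal C$. This gives
\[
2u^\top B_{\mathcal R\cup\mathcal C}\,v\le32\sigma+\frac1\sigma\sum_{i,j}B_{ij}(u_i^2+v_j^2).
\]
The last sum cancels against the corresponding term of (\ref{Phi}). Also $\sigma^{-1}\sum_{i,j}\pi(u_i^2+v_j^2)\le n\pi/\sigma\le\sigma$. Hence
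\[
\Phi(B-\pi J)\le C\sqrt D+\sqrt D+32\sigma+\sigma\le C\sigma .
\]
The partition fails to exist with probability at most $3/(2n)$. In that case we use $\Phi(B-\pi J)\le\|B-\pi J\|+\sigma\le n+\sigma$, which adds at most $3/2+\sigma$ to the expectation.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:load}}

\begin{proof}
If $\alpha\epsilon\ge N$, no entry is open and there is nothing to prove. Otherwise let $T=\log(N/(\alpha\epsilon))=\log(md/\epsilon)>0$. Fix a line $\nu$ of length $k$. We track its budget $\omega$ through
\[
z=\log\frac{k\omega}{\gamma\alpha^2},\qquad F(z)=\int_0^z\frac{dy}{1+y_-}.
\]
The function $F$ is increasing, convex and $1$-Lipschitz. Consider an open entry $t\in\nu$ that changes $(\omega,z)$ to $(\omega',z')$.

If $A_t=0$, then $r_t=-x_t$. Since $\gamma x^2-x\sqrt{\gamma\omega/k}\ge-\omega/(4k)$,
\[
\omega'\ge\omega\Big(1-\frac h{2\alpha}-\frac1{4k}\Big)\ge\frac\omega4>0 .
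\]
As $\log(1-y)\ge-2y$ on $[0,3/4]$, the value $F(z)$ drops by at most $h/\alpha+1/(2k)$. Over the whole line, these drops total at most $\kappa+1/2$.

If $A_t=1$, put $a=r_t/\alpha\in[0,1]$. We have $\alpha b_{\nu,t}/\omega=\frac12+e^{-z/2}$. By concavity of the logarithm,
\[
z'-z\ge\log\big(1+a(\tfrac12+e^{-z/2})\big)\ge a\log(\tfrac32+e^{-z/2})
\ge a\max\Big\{\frac25,\frac{z_-}2\Big\}\ge\frac{a(1+z_-)}5 .
\]
Convexity then gives $F(z')-F(z)\ge F'(z)(z'-z)\ge a/5$.

Let $z_k=\log(k^2/(\gamma\alpha^2))$. Initially $z=z_k-T$, and just before the last open entry of $\nu$ we have $z<z_k$. That last entry has residual at most $\alpha$. Summing over the earlier ones yields
\[
\frac1\alpha\sum_{t\in\nu}(r_t)_+\le1+5\Big(\kappa+\frac12+\int_{z_k-T}^{z_k}F'(y)\,dy\Big).
\]
Since $F'$ is nondecreasing, we may replace $z_k$ by the larger value $z^*=z_n=\log(16d^2(1+d))$. The integral is then at most
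\[
z^*_++\log\Big(1+\frac T{1+z^*_-}\Big).
\]
We have $1+z^*_-\ge\frac14\log(e+1/d)$. Indeed, $z^*\le\log d$ if $d\le1/32$, and $\log(e+1/d)<4$ otherwise. Moreover, $T\le(\log(m/\epsilon))_++\log(1+d)$. The integral is therefore at most $\log16+4\log(1+d)+\log(1+4\Lambda)$. This is at most $C(\kappa+L)$, because $\kappa\ge\min\{d,d^{2/3}\}$ and $L\ge1$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Upper bound.} In CSP, $x_t$ is independent of $A_t$, so $\E R(\hat X)=\E\hat R(\hat X)$. Lemma~\ref{lem:regret} gives $\E\Delta(\hat X)\le C\Psi/N$. Also $\hat R(J)\le\hat R(X)+1/2$ for every $X\in\X$, so $\E\Delta(J)\le1/2$.

\emph{Lower bound.} Let $g(x,a)=\ell(0,a)-\ell(x,a)$ be the gain over predicting zero. For both losses and $x\in[0,1]$,
\begin{equation}\label{gain}
g(x,0)=-x^2/2,\qquad \alpha x/2\le g(x,1)\le\alpha x-x^2/2 .
\end{equation}
Hence $pg(x,1)+(1-p)g(x,0)\le\alpha px-x^2/2\le\alpha^2p^2/2$. Put a prior on $P$, and define
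\[
\bar p_t=\E[P_t\mid A],\qquad \Gamma(A)=\max\{\|X\|_1:\ X\in\X,\ X\le A\text{ entrywise}\}.
\]
Given $A$, any estimator has expected gain at most $\alpha^2\bar p_t^2/2$ at entry $t$. The total empirical gain of $\tilde X$ is at least $\alpha\Gamma(A)/2$. Since $\E R(0)=\E\hat R(0)$, every estimator satisfies
\begin{equation}\label{bayes}
N\sup_P\E\Delta(\hat X)\ge\frac\alpha2\E\Gamma(A)-\frac{\alpha^2}2\sum_t\E\bar p_t^2 .
\end{equation}
We also use that, for a binomial variable $Z$ and a real $k\ge1$,
\begin{equation}\label{bin}
\E\min(Z,k)\ge\tfrac12\min(\E Z,k).
\end{equation}
If $\E Z\le k$, this follows from $\min(Z,k)\ge Z-Z^2/(4k)$ and $\E Z^2\le2k\E Z$. The other case follows by monotonicity in the success probability. We now apply (\ref{bayes}) to three priors.

\emph{Step I: the term $\alpha(s+\epsilon)$.} Take $P=(\mu/N)J$ with $\mu=\min\{s+\epsilon,N/(4\alpha)\}$. Since $\|\cdot\|_*\le\|\cdot\|_1$, we have $\Gamma(A)\ge\min(\|A\|_1,s+\epsilon)$. By (\ref{bin}), the right side of (\ref{bayes}) is at least
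\[
\frac{\alpha\mu}4-\frac{\alpha^2\mu^2}{2N}\ge\frac{\alpha\mu}8\ge\frac1{32}\min\{N,\alpha(s+\epsilon)\}.
\]

\emph{Step II: the term $\alpha\epsilon\sqrt\kappa$.} By Step I we may assume $\kappa\ge1$. Let
\[
k=\min\{m,\lceil\epsilon/\sqrt\kappa\rceil\},\qquad a=\min\{1,\epsilon/(k\sqrt\kappa)\}.
\]
If $\epsilon\ge\sqrt\kappa$, then $a\ge1/2$. Otherwise $k=1$, and $a\ge h$ by (\ref{cap}). In both cases $h\le2a$.

Let $P$ equal $h/(8\alpha)$ on $k$ columns and zero elsewhere, so that $\mu:=\E\|A\|_1=k\kappa/8$. Let $X$ be the multiple of $A$ with $\|X\|_1=a\min(\|A\|_1,k\kappa)$. Its entries are at most $a$, so $\|X\|_*\le\sqrt k\|X\|_F\le ak\sqrt\kappa\le\epsilon$. Thus $\E\Gamma(A)\ge a\mu/2$, and the right side of (\ref{bayes}) is at least
\[
\frac{\alpha a\mu}4-\frac{\alpha h\mu}{16}\ge\frac{\alpha a\mu}8=\frac\alpha{64}\min\{k\kappa,\epsilon\sqrt\kappa\}.
\]
If $k\kappa<\epsilon\sqrt\kappa$, then $k=m$ and $\epsilon>\sqrt\kappa$. By (\ref{cap}) this forces $h=1$, so $\alpha k\kappa=N$. The bound is therefore at least $\min\{N,\alpha\epsilon\sqrt\kappa\}/64$.

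\emph{Step III: the term $\alpha\epsilon\sqrt L$.} By Step I we may assume $\Lambda\ge16$. Put $K=\lfloor\log_4\Lambda\rfloor-1$, so that $1\le K\le n$ and $K\ge cL$. We construct a prior under which many columns contain $K$ ones, although the posterior means stay small. With $\bar d=\min(d,1)$, define
\[
\theta=\frac{\epsilon\bar d}{24m(K+1)^2},\qquad
\tau=\Big(\frac{\bar d}{48(K+1)^2K^K}\Big)^{1/2},\qquad
\mu_j=\tau^{2^{K-j}}\quad(j\ge0).
\]
Each column independently draws an intensity $\mu$, and $P$ equals $\mu/n$ on that column. The intensity is $\mu_j$ with probability $q_j=\theta\mu_j^{-j-2}$ for $0\le j\le K$, and zero otherwise.

We have $\mu_j=\mu_k^{2^{k-j}}$, and $2^i(i-2)\ge-2$ for every integer $i$. Hence, for all $k\ge0$,
\begin{equation}\label{atoms}
q_j\mu_j^k\le\theta\mu_k^{-2},\quad\text{with equality if }j=k .
\end{equation}
In particular, $\sum_jq_j\le(\epsilon/m)\tau^{-2^{K+1}}$. Since $1+\log(48(K+1)^2K^K)\le2^{K+2}$,
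\[
2^K\log\tau^{-2}\le4^{K+1}\log(e+1/d)\le\log(m/\epsilon).
\]
So $\sum_jq_j\le1$, and the prior is well defined.

Let $M_k=\E\mu^k$, with $M_0=1$. For $k\le K$, (\ref{atoms}) and $\mu_{k+1}^2=\mu_k$ give $M_{k+1}^2/M_k\le(K+1)^2\theta$. For $k>K$, Cauchy--Schwarz gives $M_{k+1}^2/M_k\le M_{k+2}\le(K+1)\theta$.

Let $Z$ be the number of ones in a column, and let $c_k=\binom nkn^{-k}\le1/k!$. As $\mu\le\tau\le1/2$,
\[
\tfrac12c_k\mu^k\le\Pr(Z=k\mid\mu)\le c_k\mu^k .
\]
The columns are independent and $Z$ is sufficient for $\mu$, so $\bar p_t=\E[\mu\mid Z]/n$ on the column. Therefore
\[
\frac{\alpha^2}2\sum_t\E\bar p_t^2\le\frac{\alpha^2m}{2n}\sum_{k=0}^n\frac{2c_kM_{k+1}^2}{M_k}
\le\frac{e\,\alpha m(K+1)^2\theta}{d}\le\frac{\alpha\epsilon}8 .
\]

Let $H$ be the number of columns with exactly $K$ ones. It is binomial, and $c_K\ge K^{-K}$ gives $\E H\ge\frac m2K^{-K}\theta\tau^{-2}=\epsilon$. When $H>0$, keep only these columns of $A$ and multiply them by $\min(1,\epsilon/H)/\sqrt K$. The nuclear norm is at most the sum of the column norms, so the result lies in $\X$. Thus $\Gamma(A)\ge\sqrt K\min(H,\epsilon)$. By (\ref{bin}), the right side of (\ref{bayes}) is at least
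\[
\alpha\epsilon\sqrt K/4-\alpha\epsilon/8\ge c\,\alpha\epsilon\sqrt L .
\]
The largest of the three lower bounds is at least $c\min\{N,\Psi\}$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:hp}}

\begin{proof}
Let $\E_t$ denote expectation over $A_t$, given everything up to the choice of $x_t$. Suppose that adapted variables $H_t,Z_t$ and a number $\lambda>0$ satisfy $e^{-\lambda H_t}\le1-\lambda Z_t$. Then $\E_t\exp(\lambda\E_tZ_t-\lambda H_t)\le1$. By iteration and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{mart}
\sum_t\E_tZ_t\le\sum_tH_t+\lambda^{-1}\log(1/\delta).
\end{equation}

To prove (\ref{hp1}), put $\eta=\sqrt{\alpha\log(1/\delta)/N}$. Since $R(J)\le1/2$, the claim is immediate if $\eta>1$. Let $\eta\le1$, and take $\lambda=2\eta/\alpha$, $H_t=\ell(x_t,A_t)\in[0,\alpha/2]$ and $Z_t=(1-\eta/2)H_t$. The hypothesis of (\ref{mart}) follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. We obtain
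\[
(1-\eta/2)R(\hat X)\le\hat R(\hat X)+\eta/2 .
\]
If $\hat R(\hat X)\le1/2$, this gives $R(\hat X)\le2$, and then $R(\hat X)\le\hat R(\hat X)+3\eta/2$. If $\hat R(\hat X)>1/2$, then $R(J)<\hat R(\hat X)$. In both cases $R(\hat X^\circ)\le\hat R(\hat X)+2\eta$, and Lemma~\ref{lem:regret} gives (\ref{hp1}).

To prove (\ref{hp2}), let $X$ minimize $R$ over $\X$. Take $\lambda=1/(7\alpha)$ and
\[
Z_t=\ell(x_t,A_t)-\ell(\bar X_t,A_t),\qquad W_t=w_t(x_t-\bar X_t)^2,\qquad H_t=Z_t+W_t/4 .
\]
The function $\ell^I(\cdot,A_t)$ is $w_t$-Lipschitz, so $|H_t|\le\frac54w_t|x_t-\bar X_t|$. Hence $|\lambda H_t|\le1$ and $\lambda H_t^2\le\frac{25}{112}W_t\le W_t/4$. It follows that $e^{-\lambda H_t}\le1-\lambda H_t+\lambda^2H_t^2\le1-\lambda Z_t$. Now (\ref{mart}) and (\ref{offset}) give
\[
N\big(R(\hat X)-R(\bar X)\big)\le C\Psi+7\alpha\log(1/\delta).
\]
Finally, $R(\bar X)\le R(X)+\Psi/N$ by the first claim of Lemma~\ref{lem:regret}.
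\end{proof}

\textbf{Proof of Theorem~\ref{thm:erm}}

\begin{proof}
Let $P$ equal $1/2$ on $k=\max\{1,\min(m,\lfloor\epsilon/\sqrt n\rfloor)\}$ columns and zero elsewhere. The minimizer $\tilde X$ is unique by strict convexity. If $\epsilon\ge\sqrt n$, then $A\in\X$, so $\tilde X=A$. Otherwise $k=1$. Setting the entries outside the support of $A$ to zero then preserves feasibility and does not increase $\hat R$. By symmetry, $\tilde X$ is the largest feasible multiple of $A$.

In both cases $\tilde X=aA$ with $a\ge\min(1,\epsilon/\sqrt n)$. Using $\E R(0)=\E\hat R(0)$ and (\ref{gain}),
\[
N\E\Delta(\tilde X)=\E\Big[\|A\|_1\frac{g(a,1)-g(a,0)}2\Big]
\ge\frac{\alpha kn}8\min\Big(1,\frac\epsilon{\sqrt n}\Big)\ge\frac\alpha{16}\min(N,\epsilon\sqrt n).
\]
For $\ell^I$ and $\epsilon\ge\sqrt n$, we have $N\E R(\tilde X)=(\alpha+1)kn/8$, while $2P\in\X$ and $NR(2P)=kn/4$. The difference is $(\alpha-1)kn/8$.
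\end{proof}

\textbf{Proof of Theorem~\ref{thm:excess}}

\begin{proof}
Let $\beta=\min(\lfloor\alpha\rfloor+1,N)\in[2,\alpha+1]$, and fix $k$ disjoint cells of $\beta$ entries each. Let $Y$ have a single one in each cell, placed uniformly and independently, and zeros elsewhere. We choose the cells below so that $Y\in\X$ always. The minimizer of $R$ is then $x^*Y$, where $x^*=\alpha/(\alpha+1)\ge1/2$. Predicting $x$ has excess loss $\frac{\alpha+1}4(x-x^*)^2$ where $Y_t=1$, and $x^2/2$ where $Y_t=0$.

With probability $1/2$, a given cell contains no observed one. Given $A$, its hidden one is then still uniformly placed. Each of its entries has conditional excess loss at least $\frac14[(x-x^*)^2+x^2]\ge1/32$. So the expected excess risk is at least $k\beta/(64N)$.

Any $k=\min(\lfloor s+\epsilon\rfloor,\lfloor N/\beta\rfloor)$ cells ensure $Y\in\X$, and give $k\beta\ge\frac12\min\{N,\alpha(s+\epsilon)\}$. This suffices if $\alpha\ge n$. If $\alpha<n$, we may instead put $\lfloor n/\beta\rfloor\le d$ cells in each of $\min(m,\lfloor\epsilon/\sqrt d\rfloor)$ columns. Then $\|Y\|_*\le\epsilon$ and $k\beta\ge\frac14\min\{N,\epsilon\sqrt{\alpha n}\}$. The better of the two choices proves the theorem.
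\end{proof}

\end{document}
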